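# Multivariate Stochastic Approximation: Regret, Acceleration, and an Exponential Burn-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that minimizes a quadratic from noisy gradients, and pays for every point it queries, can asymptotically match the Cramér–Rao bound by estimating the Hessian as it goes. We show that this classical guarantee takes exponentially long in the dimension to set in. In dimension $p$ and with condition number $\kappa$, every algorithm has worst-case regret larger than the efficient benchmark by a factor of order $\sqrt\kappa$, at all horizons between $\kappa^3$ and $\exp(cp/\kappa^2)$. Restarted Nesterov acceleration attains this factor. The lower bound places no restriction on memory or computation, and its proof follows the posterior of a random Hessian in continuous time.

## 1 INTRODUCTION

Stochastic approximation (Robbins and Monro, 1951) is often run on a live system, where the only way to observe a gradient at a point is to deploy that point. Process control and on-policy learning both have this form. The relevant cost is then the regret, i.e., the total excess loss of the queries (Anderson and Taylor, 1976; Lai and Robbins, 1979). Iterate averaging (Polyak and Juditsky, 1992) does not reduce this cost, since the efficient estimate it produces is never queried.

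Two lines of work give different impressions of how small the regret can be. Lai and Robbins (1979) and Wei (1987) showed that procedures which estimate the Hessian are asymptotically efficient at their query points, whatever the condition number. On the other hand, Ge et al. (2019) showed for least squares that stochastic gradient descent (SGD), under any step size schedule, infinitely often queries points that are suboptimal by nearly the condition number. The first result holds only in the limit, and the second concerns one family of methods. Together they leave open whether *some* algorithm, perhaps a full-matrix adaptive or quasi-Newton method, avoids the condition number at a realistic horizon.

We show that none does, and we find the optimal dependence on the condition number.

**Summary of Contributions.** Let $\mathcal R_T$ be the minimax regret over $T$ rounds, normalized so that efficiency corresponds to $\mathcal R_T\approx\log T$.

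- We prove that $\mathcal R_T\gtrsim\sqrt\kappa\log T$ whenever $\kappa^3\le T\le\exp(cp/\kappa^2)$. The bound covers all randomized algorithms, and the number of queries may be exponentially larger than the dimension.
- We show that Nesterov's method, with restarts and growing batches, attains this rate with $O(p)$ memory. Learning the Hessian therefore improves the worst case by at most a constant factor in this range.
- We show that $\mathcal R_T\asymp\log T$ once $\log T\ge\kappa^2p$. The change of regime thus occurs at $\log T\asymp p$, up to powers of $\kappa$.

**Outline.** Section 2 describes the model and earlier work. Section 3 proves the lower bound, Section 4 gives the two upper bounds, and Section 5 concludes. The more technical proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Noisy Gradients and Regret

Let $H\in\mathbb R^{p\times p}$ be symmetric positive definite and let $\theta\in\mathbb R^p$. Both are unknown. In round $t$, an algorithm chooses $x_t\in\mathbb R^p$ and observes
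$$
g_t=H(x_t-\theta)+\xi_t,\qquad \xi_t\sim N(0,\sigma^2I)\ \text{ i.i.d.}\tag{1}
$$
The query $x_t$ may be any measurable function of $g_1,\dots,g_{t-1}$ and an independent random seed. Write $\|x\|_H^2=x^\top Hx$, and define
$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\|x_t-\theta\|_H^2,\qquad V=\sigma^2\operatorname{tr}(H^{-1}).
$$
The Cramér–Rao bound after $t$ observations is $V/t$, so the efficient regret is $V\log T$.

Fix $0<\mu\le L$ and put $\kappa=L/\mu$. We study
$$
\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{(H,\theta)\in\mathcal P}\frac{\mathrm{Reg}_T}{V},\qquad
\mathcal P=\{(H,\theta):\mu I\preceq H\preceq LI,\ \|\theta\|_H^2\le V\}.
$$
Algorithms may know $p,T,\mu,L,\sigma$. The constraint on $\theta$ puts the initial error at the noise level, and relaxing it only preserves our lower bounds. The symbols $c_1,c_2,\dots$, and the constants hidden by $\asymp$, are positive and universal.

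A standard baseline comes from taking $H=LI$ and giving the coordinates of $\theta$ independent squared-cosine priors on $[-\sigma/L,\sigma/L]$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk in round $t$ below by $V/(t-1+\pi^2)$. Hence
$$
\mathcal R_T\ge\log(1+T/\pi^2).\tag{2}
$$

### 2.2 Gaussian Matrices

A GOE matrix $\Gamma$ is a symmetric $p\times p$ matrix with density proportional to $\exp(-p\operatorname{tr}(\Gamma^2)/4)$. Its law is rotation invariant. Its entries on and above the diagonal are independent, with variance $2/p$ on the diagonal and $1/p$ off it. We use two published facts.

- **(F1)** For $y\ge0$, we have $\mathbb P(\|\Gamma\|>2+y)\le2e^{-py^2/4}$ (Davidson and Szarek, 2001).
- **(F2)** With probability tending to one as $p\to\infty$, the empirical distribution function of the eigenvalues of $\Gamma$ is uniformly within $p^{-3/4}$ of that of the semicircle law on $[-2,2]$. This is a weak form of eigenvalue rigidity (Erdős et al., 2012).

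### 2.3 Related Work

**Stochastic approximation.** The classical regret bounds for strongly convex losses scale as $(\log T)/\mu$ times the squared size of the gradients (Hazan et al., 2007; Hazan and Kale, 2014). Their lower bounds use Hessians equal to $\mu I$, so they do not separate regret from the instance-wise benchmark $V\log T$. Raginsky and Rakhlin (2011) observed that near-optimal queries carry little information, and a version of this observation enters Lemma 5. Flammarion and Bach (2015), Dieuleveut et al. (2017), and Suvorikova et al. (2026) combine momentum with averaging on quadratics. Their guarantees concern an output that need not be queried.

**Oracle lower bounds.** With exact gradients, the $\sqrt\kappa$ barrier goes back to Nemirovski and Yudin (1983). Randomized versions use deformed Wigner matrices (Simchowitz et al., 2018; Simchowitz, 2018), Wishart matrices (Braverman et al., 2020), or a reduction to block Krylov methods (Chewi et al., 2023). These arguments count queries, and they stop at $T=p$, when exact queries determine $H$. We borrow their use of a random Hessian with a tractable conditional law. To our knowledge, no earlier bound for arbitrary algorithms multiplies the $\log T$ in (2) by a growing function of $\kappa$.

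**Continuous-time methods.** Revealing a random object through a Brownian observation is the idea behind stochastic localization (Eldan, 2013). Shifting a resolvent so as to cancel its Itô drift is the method of characteristics from random matrix theory (see von Soosten and Warzel, 2019). In our setting the shift is matrix-valued and is steered by the algorithm.

## 3 ARBITRARY ALGORITHMS

Throughout this section we fix an algorithm and assume that
$$
\kappa\ge36,\qquad T\ge\kappa^3,\qquad p\ge c_1\kappa^2\log T,\tag{3}
$$
where $c_1$ is sufficiently large.

### 3.1 A Random Instance

Rescaling the queries and the gradients leaves $\mathrm{Reg}_T/V$ unchanged, so we may take $L=5$ and $\sigma^2=1/p$. Define
$$
\delta=\frac3{\sqrt\kappa},\qquad m=1-\delta,\qquad a=m+\frac1m,\qquad z=2+\frac{\delta^2}{16},\qquad \bar K=\frac{\log T}{48\,\delta}.
$$
By (3),
$$
\delta\le\tfrac12,\qquad 2+\delta^2\le a\le\tfrac52,\qquad \delta^4p\ge c_1,\qquad \bar K+1\le\frac{\delta^3p}{400}.\tag{4}
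$$
Fix $b\in\mathbb R^p$ with $\|b\|^2=1/200$. Let $W$ be a GOE matrix, and set
$$
H=aI-W,\qquad\theta=H^{-1}b.
$$
The mean gradient at $x$ is then $Hx-b$. Let $\mathcal E$ be the event that
$$
\|W\|\le2+\frac{\delta^2}{32},\qquad
1-\frac\delta3\le\frac{\operatorname{tr}(zI-W)^{-1}}p\le2,\qquad
b^\top H^{-1}b\le\frac{\operatorname{tr}H^{-1}}p.\tag{5}
$$

**Lemma 1 (Valid instances).** *We have $\mathbb P(\mathcal E)\ge0.99$. On $\mathcal E$, it holds that $(H,\theta)\in\mathcal P$ and $V\le2$.*

The proof is in the appendix.

### 3.2 An Exact Posterior

We now pass to continuous time and use a slightly more informative observation, whose noise is smaller in directions already explored. This gives the posterior a simple form.

For $s\in(0,T]$, let $x(s)=x_{\lceil s\rceil}$, and define
$$
C_s=\Big(I+\int_0^sx(r)x(r)^\top dr\Big)^{-1},\qquad h_s=C_s^{1/2}x(s),\qquad K_s=\int_0^s\|h_r\|^2dr.
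$$
We drop the index $s$ when convenient. Since $dC=-Cxx^\top C\,ds$ and $0\prec C\preceq I$, we have
$$
\operatorname{tr}(I-C_s)\le K_s.\tag{6}
$$

Let $B^1,B^2$ be standard Brownian motions in $\mathbb R^p$, independent of each other, of $W$, and of the seed. Put $Y_0=0$ and
$$
dY_s=Wx(s)\,ds+p^{-1/2}C_s^{1/2}\,dB^1_s.
$$
In round $t$, we hand the algorithm the vector
$$
g_t=ax_t-b-(Y_t-Y_{t-1})-p^{-1/2}\int_{t-1}^t(I-C_s)^{1/2}\,dB^2_s.
$$
Given $W$ and the past, $g_t\sim N(Hx_t-b,\,I/p)$, so this reproduces (1). Let $(\mathcal F_s)$ be the filtration generated by $Y$, $B^2$, and the seed, and write $\hat W_s=\mathbb E[W\mid\mathcal F_s]$.

**Lemma 2 (Posterior and its dynamics).** *Given $\mathcal F_s$, the matrix $W$ is distributed as $\hat W_s+C_s^{1/2}\Gamma C_s^{1/2}$, where $\Gamma$ is an independent GOE matrix. Moreover, $\hat W_0=0$, and for a standard $(\mathcal F_s)$-Brownian motion $B$,*
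$$
d\hat W=C^{1/2}\,dZ\,C^{1/2},\qquad dZ=p^{-1/2}\big(dB\,h^\top+h\,dB^\top\big).\tag{7}
$$

*Proof.* Given $\mathcal F_{t-1}$, both $x(s)$ and $C_s$ are deterministic on $(t-1,t]$. We may therefore apply the Cameron–Martin formula one round at a time. Writing $J=C^{-1}$, the log-likelihood of $W$ is
$$
p\int_0^s x^\top WJ\,dY-\frac p2\int_0^s x^\top WJWx\,dr.
$$
Since $dJ=xx^\top ds$, we have $d\operatorname{tr}(WJWJ)=2x^\top WJWx\,ds$. Multiplying by the prior, the posterior density is proportional to
$$
\exp\Big(-\frac p4\operatorname{tr}(WJ_sWJ_s)+\frac p2\operatorname{tr}(WS_s)\Big),\qquad
S_s=\int_0^s\big(J\,dY\,x^\top+x\,dY^\top J\big).
$$
Completing the square gives the claimed law, with $\hat W=CSC$. Differentiating this product gives
$$
d\hat W=(dY-\hat Wx\,ds)(Cx)^\top+(Cx)(dY-\hat Wx\,ds)^\top.
$$
The innovations theorem of linear filtering (Liptser and Shiryaev, 2001), again applied one round at a time, states that $dB=p^{1/2}C^{-1/2}(dY-\hat Wx\,ds)$ defines a standard $(\mathcal F_s)$-Brownian motion. This gives (7). ∎

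### 3.3 A Slowly Decaying Potential

We measure the progress of the algorithm by solving the estimated linear system with a negative ridge-type penalty. Define
$$
M=aI-\hat W-mC,\qquad u=M^{-1}b,\qquad \psi=u^\top Cu,\qquad Q=C^{1/2}M^{-1}C^{1/2}.
$$
The potential $\psi$ is the squared length of the unexplored part of $u$. Each query reduces $\psi$ by shrinking $C$, but the observation also pushes $u$ into unexplored directions. We will see that these two effects cancel up to a fraction of order $\delta$. Initially $M_0=I/m$, so
$$
\psi_0=m^2\|b\|^2\ge1/800.
$$

Let $D_s=\|\hat W_s\|_F^2+(\operatorname{tr}\hat W_s)^2$ and $q_s=\mathbb P(\mathcal E^c\mid\mathcal F_s)$. Both are continuous in $s$, because the posterior is a nondegenerate Gaussian with continuous parameters. We stop at
$$
\tau=T\wedge\inf\{s:\ K_s\ge\bar K,\ \text{ or }\ D_s\ge30\bar K,\ \text{ or }\ q_s\ge1/12\}.
$$
The next result, proved in the appendix, shows that $M$ is well behaved up to this time.

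**Lemma 3 (Spectral control).** *For all $s\le\tau$,*
$$
M\succeq\frac{\delta^2}2I+\frac\delta2C,\qquad\Big|\frac{\operatorname{tr}Q}p-m\Big|\le\delta^2.
$$
*In particular, $\psi>0$, $\|M^{-1}\|\le2/\delta^2$, and $0\prec Q\preceq(2/\delta)I$.*

The following lemma is the heart of the argument.

**Lemma 4 (Decay of the potential).** *With probability at least $3/4$,*
$$
\psi_s\ge\tfrac14\,\psi_0\,e^{-8\delta K_s}\quad\text{for all }s\le\tau.
$$

*Proof.* Put $v=C^{1/2}u$, so that $\psi=\|v\|^2$. By (7), we have $dM=C^{1/2}(-dZ+m\,hh^\top ds)C^{1/2}$. Itô's formula for the matrix inverse gives
$$
C^{1/2}du=Q\,dZ\,v-m\,Qh\,(h^\top v)\,ds+Q\,(dZ\,Q\,dZ)\,v.
$$
Since $C$ has finite variation,
$$
d\psi=-(h^\top v)^2ds+2v^\top C^{1/2}du+\|Q\,dZ\,v\|^2.
$$
The two second-order terms are
$$
\begin{aligned}
dZ\,Q\,dZ&=\frac1p\Big[(\operatorname{tr}Q)\,hh^\top+(h^\top Qh)I+Qhh^\top+hh^\top Q\Big]ds,\\
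\|Q\,dZ\,v\|^2&=\frac1p\Big[(h^\top v)^2\operatorname{tr}(Q^2)+2(h^\top v)(h^\top Q^2v)+\psi\|Qh\|^2\Big]ds.
\end{aligned}
$$
Collecting terms, the drift of $\psi$ equals
$$
\begin{aligned}
&\Big(\frac{\operatorname{tr}(Q^2)}p-1\Big)(h^\top v)^2+2\Big(\frac{\operatorname{tr}Q}p-m\Big)(h^\top v)(h^\top Qv)\\
&\quad+\frac1p\Big[4(h^\top v)(h^\top Q^2v)+2(h^\top Qh)(v^\top Qv)+2(h^\top Qv)^2+\psi\|Qh\|^2\Big].
\end{aligned}
$$
We bound the three terms using Lemma 3.

- We have $\operatorname{tr}(Q^2)/p\ge(\operatorname{tr}Q/p)^2\ge(1-\delta-\delta^2)^2\ge1-3\delta$. The first term is therefore at least $-3\delta\psi\|h\|^2$.
- The second term is at least $-2\delta^2(2/\delta)\psi\|h\|^2=-4\delta\psi\|h\|^2$.
- In the third term, only the first summand can be negative. This term is therefore at least $-16\psi\|h\|^2/(\delta^2p)$.

The martingale part of $d\psi$ is
$$
2v^\top Q\,dZ\,v=2p^{-1/2}\big[(h^\top v)Qv+(h^\top Qv)v\big]^\top dB,
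$$
so $d\langle\psi\rangle\le64\psi^2\|h\|^2ds/(\delta^2p)$. Now $d(1/\psi)=-d\psi/\psi^2+d\langle\psi\rangle/\psi^3$. By (4), the drift of $1/\psi$ is at most
$$
\Big(7\delta+\frac{80}{\delta^2p}\Big)\frac{\|h\|^2}\psi\le8\delta\,\frac{\|h\|^2}\psi.
$$
Hence $e^{-8\delta K_s}/\psi_s$, stopped at $\tau$, is a nonnegative supermartingale. By the maximal inequality, it exceeds $4/\psi_0$ with probability at most $1/4$. ∎

### 3.4 Regret Lower Bound

We next show that the algorithm pays both for advancing the clock $K_s$ and for leaving $\psi_s$ large. Let
$$
\ell_s=\mathbb E\big[\|Hx(s)-b\|^2\mid\mathcal F_s\big].
$$

**Lemma 5 (Instantaneous cost).** *For $0<s\le\tau$,*
$$
\ell_s\ge\frac{\|h_s\|^2}2,\qquad
\ell_s\ge\frac{\delta^3\psi_s}{11},\qquad
\mathbb E\big[\mathbf 1_{\mathcal E}\|Hx(s)-b\|^2\mid\mathcal F_s\big]\ge\frac{\ell_s}2.
$$

*Proof.* Put $\rho=(aI-\hat W)x-b$. We have $\mathbb E[\Gamma hh^\top\Gamma]=(\|h\|^2I+hh^\top)/p$, and $\operatorname{tr}C\ge p/2$ by (4) and (6). Lemma 2 therefore gives
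$$
\ell=\|\rho\|^2+\frac{\|h\|^2\operatorname{tr}C+h^\top Ch}p\ge\|\rho\|^2+\frac{\|h\|^2}2,
$$
which proves the first claim.

Next, $b=Mx+mCx-\rho$, so that
$$
C^{1/2}u=(I+mQ)h-C^{1/2}M^{-1}\rho.
$$
By Lemma 3, $\|I+mQ\|\le5/(2\delta)$ and $\|C^{1/2}M^{-1}\|^2\le\|M^{-1}\|\|Q\|\le4/\delta^3$. The Cauchy–Schwarz inequality yields
$$
\psi\le\Big(\frac{25}{2\delta^2}+\frac4{\delta^3}\Big)\Big(\frac{\|h\|^2}2+\|\rho\|^2\Big)\le\frac{11\,\ell}{\delta^3}.
$$

Finally, every Gaussian vector $X$, centered or not, satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Applying this to $X=Hx-b$ under the posterior shows that $\mathcal E^c$ contributes at most $\sqrt{3q_s}\,\ell\le\ell/2$ to $\ell$. ∎

**Theorem 1 (Lower bound for all algorithms).** *Under (3), it holds that $\mathcal R_T\ge c_2\sqrt\kappa\log T$.*

*Proof.* The process $q_s$ is a nonnegative martingale with $q_0\le0.01$, so it reaches $1/12$ with probability at most $0.12$. By (7) and the Itô isometry,
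$$
\mathbb E D_\tau\le(2+6/p)\,\mathbb EK_\tau\le3\bar K,
$$
so $\mathbb P(D_\tau\ge30\bar K)\le0.1$. Hence, with probability at least $1/2$, neither of these two events occurs and the conclusion of Lemma 4 holds. There are then two cases.

- Suppose $K_\tau=\bar K$. Lemma 5 gives
$$
\int_0^\tau\ell_s\,ds\ge\frac{\bar K}2=\frac{\log T}{96\,\delta}.
$$

- Otherwise $\tau=T$, and $\psi_s\ge\psi_0e^{-8\delta\bar K}/4\ge T^{-1/6}/3200$ throughout. Since $\delta^4=81/\kappa^2\ge81\,T^{-2/3}$ and $T^{1/6}\ge(e/6)\log T$, Lemma 5 gives
$$
\int_0^\tau\ell_s\,ds\ge\frac{\delta^3T^{5/6}}{35200}\ge\frac{81\,T^{1/6}}{35200\,\delta}\ge\frac{\log T}{1000\,\delta}.
$$

Combining the cases with the last claim of Lemma 5, we obtain
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^T\|H(x_t-\theta)\|^2\Big]\ge\frac12\,\mathbb E\int_0^\tau\ell_s\,ds\ge\frac{\log T}{4000\,\delta}.\tag{8}
$$
On $\mathcal E$, the instance lies in $\mathcal P$, we have $V\le2$, and $\|x-\theta\|_H^2\ge\|H(x-\theta)\|^2/5$. Some instance in $\mathcal P$ therefore has $\mathrm{Reg}_T/V\ge(\log T)/(40000\,\delta)$. Substituting $\delta=3/\sqrt\kappa$ finishes the proof. ∎

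Guarantees for second-order methods usually consist of an efficient leading term and an additive burn-in. Theorem 1 shows that the burn-in must be large.

**Corollary 1 (Cost of efficiency).** *Let $\kappa\ge36$ and $p\ge4c_1\kappa^2\log\kappa$. Suppose an algorithm satisfies $\mathrm{Reg}_T\le V(\alpha\log T+\beta)$ on $\mathcal P$ for all $T$. Then*
$$
\alpha\ge\frac{c_2}2\sqrt\kappa\qquad\text{or}\qquad\beta\ge\frac{c_2}{4c_1}\cdot\frac p{\kappa^{3/2}}.
$$

*Proof.* Apply Theorem 1 with $T=\lfloor\exp(p/(c_1\kappa^2))\rfloor$. This choice satisfies (3), and $\log T\ge p/(2c_1\kappa^2)$. ∎

Since $V\ge\sigma^2p/L$, the second alternative is an additive regret that is quadratic in the dimension. Estimation alone has no such cost. Averaged SGD with step size $1/L$ has squared bias at most $(\kappa/t)^2V$ and variance at most $V/t$ on $\mathcal P$. It is therefore within a factor two of efficient after $\kappa^2$ rounds, in every dimension.

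## 4 MOMENTUM AND NEWTON METHODS

We first match Theorem 1 with a momentum method. It uses the undamped Nesterov recursion analyzed by Flammarion and Bach (2015), averaged as in Dieuleveut et al. (2017), with geometrically growing batches (cf. Friedlander and Schmidt, 2012).

Let $N=\lceil4\sqrt\kappa\rceil$ and $w_0=0$. In epoch $j=0,1,\dots$, set $u^{(-1)}=u^{(0)}=w_j$, and for $k=1,\dots,N$ compute
$$
y^{(k)}=2u^{(k-1)}-u^{(k-2)},\qquad u^{(k)}=y^{(k)}-\bar g^{(k)}/L.\tag{9}
$$
Here $\bar g^{(k)}$ is the average of $2^j$ gradients queried at $y^{(k)}$. The next epoch starts from $w_{j+1}=N^{-1}\sum_{k=1}^Nu^{(k)}$.

**Theorem 2 (Regret of restarted acceleration).** *For all $p,\kappa,T\ge1$ and all $(H,\theta)\in\mathcal P$, the method (9) satisfies*
$$
\mathrm{Reg}_T\le225\sqrt\kappa\,V\,(1+\log_2T).
$$

The next result shows that an exponential limit on the horizon is necessary in Theorem 1. It is attained by a safeguarded stochastic Newton method.

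**Theorem 3 (Regret with a learned Hessian).** *If $\kappa\ge36$ and $p\ge\kappa^2$, then $\mathcal R_T\le c_3(\kappa^2p+\log T)$ for all $T$.*

Both proofs are in the appendix. Theorems 1–3 and the baseline (2) combine as follows.

**Corollary 2 (Minimax regret).** *Let $\kappa\ge36$, $p\ge\kappa^2$, and $T\ge\kappa^3$. Then*
$$
\mathcal R_T\asymp
\begin{cases}
\sqrt\kappa\,\log T,&\text{if }\ \log T\le p/(c_1\kappa^2),\\[2pt]
\log T,&\text{if }\ \log T\ge\kappa^2p.
\end{cases}
$$

The control literature uses the cost $\mathbb E\sum_t\|H(x_t-\theta)\|^2$, whose efficient value is $\sigma^2p\log T$ for every $H$. Inequality (8) bounds this cost directly, on instances with $\|H\theta\|^2\le\sigma^2p$. The proof of Theorem 2 also applies, with $\|H\cdot\|$ and $\sigma^2p$ in place of $\|\cdot\|_H$ and $V$. Under (3), the minimax control cost over instances with $\mu I\preceq H\preceq LI$ and $\|H\theta\|^2\le\sigma^2p$ is therefore of order $\sigma^2p\sqrt\kappa\log T$.

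## 5 CONCLUSION

When every query is charged, the optimal loss of efficiency is of order $\sqrt\kappa$ for exponentially many rounds, and momentum attains it. We have not determined $\mathcal R_T$ in the window $p/\kappa^2\lesssim\log T\lesssim\kappa^2p$, and we have not optimized constants. The lower bound also relies on noise whose covariance does not reveal $H$. In well-specified regression that covariance is proportional to $H$, and it would be interesting to know how much misspecification is needed for the barrier to appear.

## 6 APPENDIX

### 6.1 Proof of Lemma 1

By (F1), the first condition in (5) fails with probability at most $2\exp(-\delta^4p/4096)$.

For the second condition, consider
$$
\varphi(\lambda)=\big(z-\min\{\lambda,\,2+\delta^2/32\}\big)^{-1}.
$$
This function is nondecreasing, with total variation $32/\delta^2$. Its integral against the semicircle law is the root $m_z\in(0,1)$ of $m_z+1/m_z=z$. Since $(1-m_z)^2=m_z\delta^2/16$, we have $m_z\ge1-\delta/4$. When the first condition and the event in (F2) both hold, integration by parts gives
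$$
\Big|\frac{\operatorname{tr}(zI-W)^{-1}}p-m_z\Big|\le\frac{32}{\delta^2}\,p^{-3/4}\le32\,c_1^{-3/4}\,\delta\le\frac\delta{12}.
$$
Since $p\ge c_1$, the first two conditions hold together with probability at least $0.995$ when $c_1$ is large.

Given eigenvalues satisfying the first condition, rotation invariance shows that $b^\top H^{-1}b$ has conditional mean $\|b\|^2\operatorname{tr}(H^{-1})/p$. By Markov's inequality, the third condition then fails with probability at most $\|b\|^2=0.005$. Thus $\mathbb P(\mathcal E)\ge0.99$.

On $\mathcal E$, the bounds on $a$ in (4) give $H\preceq5I$ and $H\succeq(31/32)\delta^2I\succeq(5/\kappa)I$. The third condition says exactly that $\|\theta\|_H^2\le V$. Finally, $a>z$ implies $V\le\operatorname{tr}(zI-W)^{-1}/p\le2$. ∎

### 6.2 Proof of Lemma 3

Fix a value of $(\hat W,C)$ attained at some time $s\le\tau$. By Lemma 2, (6), and the definition of $\tau$, we have $\operatorname{tr}(I-C)\le\bar K$ and $D_s\le30\bar K$. Moreover, $W=\hat W+C^{1/2}\Gamma C^{1/2}$ satisfies (5) with probability at least $11/12$. All probabilities below refer to $\Gamma$ alone.

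**Bounding $M$.** Let $A=C^{-1/2}(zI-\hat W)C^{-1/2}$ and $\Lambda=32/\delta^2$. By rotation invariance, we may work in a basis in which $A$ is diagonal and $A_{11}=\lambda_{\min}(A)$. On $\mathcal E$, the matrix
$$
R=(A-\Gamma)^{-1}=C^{1/2}(zI-W)^{-1}C^{1/2}
$$
satisfies $0\prec R\preceq\Lambda I$ and $(1-\delta/3)p-\Lambda\bar K\le\operatorname{tr}R\le2p$.

Let $R'$ be the inverse of the submatrix of $A-\Gamma$ obtained by deleting the first row and column. By Cauchy interlacing, $\mathcal E$ implies
$$
0\prec R'\preceq\Lambda I,\qquad(1-\delta/3)p-\Lambda(\bar K+1)\le\operatorname{tr}R'\le2p.\tag{10}
$$
Write the first column of $\Gamma$ as $(\Gamma_{11},\gamma)$. On $\mathcal E$ the Schur complement of this submatrix is positive, i.e.,
$$
A_{11}>X:=\Gamma_{11}+\gamma^\top R'\gamma.
$$

The pair $(\Gamma_{11},\gamma)$ is independent of $R'$. Given any $R'$ satisfying (10), the variable $X$ has mean $\operatorname{tr}R'/p$ and variance
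$$
\frac2p+\frac{2\operatorname{tr}(R'^2)}{p^2}\le\frac{2+4\Lambda}p\le\frac{130}{\delta^2p}.
$$
By Chebyshev's inequality, the probability that (10) holds and $X<\operatorname{tr}R'/p-\delta/12$ is at most $18720/(\delta^4p)$. This is less than $1/2$ for large $c_1$. Some outcome in $\mathcal E$ therefore has $X\ge\operatorname{tr}R'/p-\delta/12$. Since $A$ is not random, this outcome and (4) show that
$$
\lambda_{\min}(A)\ge1-\frac\delta3-\frac{32(\bar K+1)}{\delta^2p}-\frac\delta{12}\ge1-\frac\delta2.
$$
Equivalently, $zI-\hat W\succeq(1-\delta/2)C$. It follows that
$$
M=(a-z)I+(zI-\hat W)-(1-\delta)C\succeq\frac{\delta^2}2I+\frac\delta2C.
$$

**Bounding the trace.** Write $M=I/m-\Delta$, where $\Delta=\hat W-m(I-C)$. Since $\|I-C\|_F^2\le\operatorname{tr}(I-C)\le\bar K$, we have
$$
\|\Delta\|_F\le7\sqrt{\bar K},\qquad|\operatorname{tr}\hat W|\le\sqrt{30\bar K}\le3(\bar K+1).
$$
The identity $M^{-1}=mI+m^2\Delta+m^2\Delta M^{-1}\Delta$ gives
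$$
\operatorname{tr}Q-mp=-m\operatorname{tr}(I-C)+m^2\operatorname{tr}(C\Delta)+m^2\operatorname{tr}(C\Delta M^{-1}\Delta).
$$
The first term is at most $\bar K$ in absolute value. For the second,
$$
|\operatorname{tr}(C\Delta)|=\big|\operatorname{tr}\hat W-m\operatorname{tr}(I-C)-\operatorname{tr}((I-C)\Delta)\big|\le3(\bar K+1)+\bar K+7\bar K.
$$
For the third, let $f_1,\dots,f_p$ be an orthonormal eigenbasis of $\Delta$, with eigenvalues $\nu_i$. These are also eigenvectors of $M$. Using $M\succeq(\delta/2)C$,
$$
0\le\operatorname{tr}(C\Delta M^{-1}\Delta)=\sum_{i=1}^p\nu_i^2\,\frac{f_i^\top Cf_i}{f_i^\top Mf_i}\le\frac2\delta\|\Delta\|_F^2\le\frac{98\bar K}\delta.
$$
Altogether, $|\operatorname{tr}Q-mp|\le104(\bar K+1)/\delta$, which is at most $\delta^2p$ by (4). ∎

### 6.3 Proof of Theorem 2

Fix an epoch $j$ and let $r_j=\mathbb E\|w_j-\theta\|_H^2$. Consider an eigenvector of $H$ with eigenvalue $L\sin^2\phi$, where $\phi\in(0,\pi/2]$ and $\sin\phi\ge\kappa^{-1/2}$. The component $e_k$ of $u^{(k)}-\theta$ in this direction obeys
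$$
e_k=\cos^2\phi\,(2e_{k-1}-e_{k-2})-\bar\xi_k/L,\qquad e_{-1}=e_0.
$$
The $\bar\xi_k$ are centered, have variance $\sigma^2/2^j$, and are independent of each other and of $e_0$. The characteristic roots are $\zeta=\cos\phi\,e^{i\phi}$ and its conjugate. For $k\ge0$, the solution is
$$
e_k=e_0\operatorname{Re}\zeta^k-\frac1L\sum_{l=0}^{k-1}\frac{\cos^l\phi\,\sin((l+1)\phi)}{\sin\phi}\,\bar\xi_{k-l}.
$$

**Bounding the variance.** The squares of the coefficients in the sum add up to at most $\sin^{-4}\phi$. Multiplying by the eigenvalue and summing over directions, the noise part of $u^{(k)}$ has expected squared $H$-norm at most $V/2^j$. By the triangle inequality, the corresponding bounds for $y^{(k)}$ and $w_{j+1}$ are $9V/2^j$ and $V/2^j$.

**Bounding the bias.** Since $|\zeta|\le1$, the coefficient of $e_0$ in $y^{(k)}-\theta$ is at most $3$ in absolute value. Since $|1-\zeta|=\sin\phi$, its coefficient in $w_{j+1}-\theta$ is at most $2/(N\sin\phi)\le1/2$ in absolute value.

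**Summing over epochs.** We have shown that $r_{j+1}\le r_j/4+V/2^j$. Since $r_0\le V$, induction gives $2^jr_j\le4V$. The regret of epoch $j$ is therefore at most
$$
N2^j\big(9r_j+9V/2^j\big)\le45NV\le225\sqrt\kappa\,V.
$$
At most $1+\log_2T$ epochs begin within $T$ rounds. ∎

### 6.4 Proof of Theorem 3

Let $n=\lceil1+\log_2T\rceil$. We repeatedly use $\sigma^2p/L\le V\le\sigma^2p/\mu$. The algorithm below is cut off after $T$ rounds, which can only reduce its regret.

**Estimating the Hessian.** Let $\lambda=20\sigma\sqrt p/\mu$, and query $\pm\lambda$ times each standard basis vector. This costs
$$
2\lambda^2\operatorname{tr}H+2p\|\theta\|_H^2\le802\,\kappa^2pV.
$$
Form the matrix of central differences and symmetrize it. The result is $\hat H=H+\sigma\sqrt p\,\Gamma/(2\lambda)$ for a GOE matrix $\Gamma$. By (F1), the event $\mathcal G=\{\|\hat H-H\|\le\mu/10\}$ fails with probability at most $2e^{-p}\le\kappa^{-5}$.

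Raise any eigenvalues of $\hat H$ that lie below $\mu/2$ up to $\mu/2$, and let $P$ be the inverse of the result. Then $\|P\|\le2/\mu$ always, and $P=\hat H^{-1}$ on $\mathcal G$.

**Safeguarded Newton steps.** Start from $w_0=0$. For $j=0,\dots,n-1$, query $w_j$ exactly $2^j$ times. Let $\bar g_j=H(w_j-\theta)+\bar\xi_j$ be the average gradient, and set $w_{j+1}=w_j-P\bar g_j$. As soon as
$$
\sum_{i\le j}2^i\|\bar g_i\|^2>\Theta:=\kappa^{3/2}\sigma^2pn,
$$
abandon these steps and run the method (9) from the origin.

**Regret on $\mathcal G$.** Condition on any $\hat H$ in $\mathcal G$, so that $\|I-H^{1/2}PH^{1/2}\|\le1/9$. Without the safeguard, $r_j=\mathbb E\|w_j-\theta\|_H^2$ satisfies
$$
r_{j+1}\le\frac{r_j}{81}+\frac{100}{81}\cdot\frac V{2^j}.
$$
Induction gives $2^jr_j\le3V$, so the Newton steps cost at most $3Vn$. Moreover,
$$
\mathbb E\sum_{j<n}2^j\|\bar g_j\|^2\le n(3LV+\sigma^2p)\le4\kappa\sigma^2pn.
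$$
By Markov's inequality, the safeguard is triggered with conditional probability at most $4/\sqrt\kappa$.

**Regret off $\mathcal G$.** We always have $H(w_{j+1}-\theta)=(I-HP)\bar g_j-\bar\xi_j$ and $\|I-HP\|\le3\kappa$. Therefore
$$
2^{j+1}\|w_{j+1}-\theta\|_H^2\le\frac4\mu\Big(9\kappa^2\,2^j\|\bar g_j\|^2+2^j\|\bar\xi_j\|^2\Big).
$$
The point $w_{j+1}$ is queried only if the safeguard has not been triggered by step $j$. For every $\hat H$, the conditional expected cost of the Newton steps is thus at most
$$
V+\frac4\mu\big(9\kappa^2\Theta+\sigma^2pn\big)\le41\,\kappa^{9/2}Vn.
$$

**Total regret.** By Theorem 2, running (9) costs at most $225\sqrt\kappa\,Vn$ in conditional expectation. Adding the contributions gives
$$
\frac{\mathrm{Reg}_T}V\le802\kappa^2p+3n+41\kappa^{-1/2}n+\Big(\frac4{\sqrt\kappa}+\kappa^{-5}\Big)225\sqrt\kappa\,n\le c_3(\kappa^2p+\log T).\qquad∎
$$
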